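\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\ind}{\mathds{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FDR}{\mathrm{FDR}}
\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Position-Weighted False Discovery Rates\\ for Uniform and Compound p-values}
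\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The false discovery rate (FDR) scores a uniformly chosen rejection, and the boundary FDR scores the last one. Zhu, Barber and Ignatiadis (2026) asked for powerful finite-sample procedures for the criteria defined by other weights on the positions of the rejection list. We study this question for independent p-values with arbitrary non-null distributions. With uniform nulls and $\alpha\le1/2$, one deterministic procedure controls \emph{all} of these criteria at level $\alpha$ simultaneously. In two-groups models whose density is continuous, strictly decreasing and at least logarithmically large near zero, it asymptotically rejects as many hypotheses as the support-line (SL) procedure, although its constants are too large for practical use. Density-compound p-values admit no such result: in the same models, any procedure that protects every position rejects a fixed positive fraction of the hypotheses with limiting probability at most $\alpha$.
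For a single criterion whose weights increase toward the boundary and decrease as the list grows, a second procedure has the sharper bound $\bar\pi_0\alpha$ and extends to density-compound p-values with an explicit inflation factor. For regular weights and monotone densities, it attains the oracle rejection count once that count exceeds a large starting rank. Finally, among deterministic symmetric procedures with the bound $\bar\pi_0\alpha$ under which a rejection survives lowering its own p-value, one is uniformly most powerful. For the boundary FDR, and in the absence of ties, it is SL.
\end{abstract}

\section{Introduction}
A multiple testing procedure returns a ranked list, but follow-up work is done on individual entries. Let $P_1,\ldots,P_m$ be p-values, let $\Nn_0$ index the true nulls, and write $m_0=|\Nn_0|$, $\bar\pi_0=m_0/m$ and $[n]=\{1,\ldots,n\}$. The permutation $\sigma$ sorts the p-values, breaking ties by index, and $P_{(j)}=P_{\sigma(j)}$, $P_{(0)}=0$. Every procedure below rejects the $R$ smallest p-values for some data-dependent $R$. We call p-values \emph{uniform-null} if they are independent and $P_i\sim\mathrm{Unif}[0,1]$ for $i\in\Nn_0$. The non-null distributions are unrestricted.

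For uniform-null p-values, two guarantees are well understood. The Benjamini--Hochberg (BH) procedure controls the FDR at level $\bar\pi_0\alpha$ \citep{bh95}. The support-line (SL) procedure of \citet{sxf},
\[
R^{\mathrm{SL}}=\max\Big\{\argmax_{0\le r\le m}\big(\alpha r/m-P_{(r)}\big)\Big\},
\]
has boundary FDR $\PP(R>0,\ \sigma(R)\in\Nn_0)$ equal to $\bar\pi_0\alpha$ \citep{xsf}. The first guarantee concerns the average entry and the second concerns the last entry. Neither bounds the null probability at other positions.

\paragraph{Position-weighted FDR.}
\citet[Section~7]{zbi} placed both criteria in one family and left open the construction of powerful finite-sample procedures for its other members.

\begin{definition}
A \emph{weight array} $w$ consists of numbers $w_j(r)\ge0$, $1\le j\le r<\infty$, with $\sum_jw_j(r)=1$ for every $r\ge1$. Set $w_j(r)=0$ for all other $(j,r)$. The position-weighted FDR is
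\[
\FDR_w=\EE\Big[\sum_{j=1}^Rw_j(R)\,\ind\{\sigma(j)\in\Nn_0\}\Big].
\]
\end{definition}

The FDR has $w_j(r)=1/r$, and the boundary FDR has $w_j(r)=\ind\{j=r\}$. The supremum over all arrays is
\begin{equation}\label{eq:sup}
\sup_w\FDR_w=\sum_{r=1}^m\max_{j\le r}\PP\big(R=r,\ \sigma(j)\in\Nn_0\big).
\end{equation}
If \eqref{eq:sup} is at most $\alpha$, a reader may see the length of the list, name any position in it, and find a null there with probability at most $\alpha$. We then say that the procedure \emph{protects every position}.

\paragraph{Compound p-values.}
Following \citet{zbi}, p-values are \emph{density-compound} if the nulls have densities $f_0^{(i)}$ with $\sum_{i\in\Nn_0}f_0^{(i)}\le m$ almost everywhere. Under independence, those authors bound the boundary FDR of SL by $\alpha/(1-\gamma)$, where $\gamma=\max_{i\in\Nn_0}\PP(P_i\le\alpha)$. Their motivation was that validity on average may fail to protect particular rejections. We show that some such failure is unavoidable for powerful procedures, and that it can be avoided with uniform nulls.

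\paragraph{Related work.}
Recent work on the boundary FDR treats adaptation to $\bar\pi_0$ \citep{mx,mix} and dependence \citep{lzd,zzzr}. The $k$-boundary FDR of \citet{zzzr} is the probability that the last $k$ rejections are \emph{all} null, so it does not bound the null probability of any one of them. The weights of \citet{bh97} belong to hypotheses rather than positions. We know of no published procedure for general $w$, or for \eqref{eq:sup}, that retains the power of SL.

Section~\ref{sec:benchmark} shows that SL can fail one position from its boundary and defines an oracle benchmark. Section~\ref{sec:all} contains the main results. Theorem~\ref{thm:all} controls any family of weight arrays at once for uniform-null p-values and $\alpha\le1/2$. Theorem~\ref{thm:all-power} shows that the procedure reaches the oracle count of that family, among p-values below $\alpha$, for continuous nonincreasing densities that grow at least logarithmically at zero. Theorem~\ref{thm:impossible} rules out powerful protection of every position for density-compound p-values. Section~\ref{sec:single} treats one array that emphasizes the boundary. There we obtain the bound $\bar\pi_0\alpha$ and its compound analogues (Theorem~\ref{thm:ladder}), matching power bounds for regular weights (Theorem~\ref{thm:oracle}), and a uniformly most powerful procedure within a natural class (Theorem~\ref{thm:ump}). All proofs are in Appendix~\ref{sec:proofs}.

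\section{Positions and the Oracle Benchmark}\label{sec:benchmark}
We work on the scale $X_i=mP_i/\alpha$. On this scale, uniform nulls have total intensity $\bar\pi_0\alpha$, and SL maximizes $r-X_{(r)}$.

\subsection{Positions Other than the Boundary}
In a two-groups model with a nonincreasing density, the boundary is the least reliable position. With unrestricted alternatives, its neighbor can be far worse.

\begin{proposition}\label{prop:sl}
Let $\alpha\in(0,1)$ and $1\le n<m$. There are uniform-null p-values with $n$ non-nulls for which SL satisfies
\[
\PP\big(R\ge2,\ \sigma(R-1)\in\Nn_0\big)\ge1-\{1-\alpha(n+1)/m\}^{m-n}-\bar\pi_0\alpha.
\]
\end{proposition}

For $n=\lfloor m/2\rfloor$, the bound tends to $1-\alpha/2$. Thus the second-to-last rejection of SL can be false with probability close to one, however small $\alpha$ is.

\subsection{Oracle Rejection Counts}
We measure power in the \emph{two-groups model}. Here the hypotheses are independently null with probability $\pi_0>0$, the nulls are uniform, and the p-values are i.i.d.\ with CDF $F$ and nonincreasing density $f$. Put $Q=F^{-1}$ and
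\begin{equation}\label{eq:T}
q(v)=\frac m\alpha Q\Big(\frac vm\Big),\qquad d_j=q(j)-q(j-1),\qquad T_w(r)=\sum_{j=1}^rw_j(r)d_j.
\end{equation}
The function $q$ is convex, so $d_j$ is nondecreasing. The average local FDR between the $(j-1)/m$ and $j/m$ quantiles of $F$ is $\pi_0\alpha d_j$. Hence $\pi_0\alpha T_w(r)$ is the population value of $\FDR_w$ for a list of length $r$. An oracle that knows $F$ and targets $\pi_0\alpha$, as BH and SL do, extends its list while $T_w(r)\le1$.

\section{$\FDR_w$ for All Weights at Once}\label{sec:all}

\subsection{Uniform Null p-values}
An unrestricted alternative can leave a hole at a chosen rank, into which a null is then likely to fall. Random samples contain many such holes, so a powerful procedure cannot stop at all of them. The remedy comes from the nulls themselves. The number of nulls near zero is random, and it shifts every later rank. If the procedure sees this number only after rounding, a fixed position is in effect averaged over many neighboring p-values.

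Fix a nonempty family $\Ww$ of weight arrays, $\alpha\in(0,1/2]$ and $\eps\in(0,1/6)$. Set
\[
L=\Big\lceil\frac{2}{\alpha\eps^2}\log\frac{m^2}{\alpha\eps}\Big\rceil,\qquad
\Ss=\{\lfloor(1+\eps)^i\rfloor:i=0,1,\ldots\}\cap[m],\qquad
x_0=\frac{64|\Ss|L^3}{\alpha\eps^2}.
\]
If $x_0>m$, reject nothing. Otherwise call $X_i$ \emph{early} if $X_i\le x_0$, and \emph{middle} if $x_0<X_i\le m$. Let $K$ be the number of early points and $K_L=L\lfloor K/L\rfloor$. Let $z_1\le\cdots\le z_n$ be the middle points, with $z_i=x_0$ for $i\le0$ and $z_i=m$ for $i>n$. Estimate $d_j$ by
\[
\hat d_j=\big(z_{j-K_L+1}-z_{j-K_L-L}\big)/L,
\]
and define, with $\max\varnothing=0$,
\begin{equation}\label{eq:rounded}
R^\circ=\max\Big\{r\in\Ss:\ r\le K_L+n,\ \ \sup_{w\in\Ww}\sum_{j=1}^rw_j(r)\hat d_j\le1-6\eps\Big\}.
\end{equation}
The \emph{rounded-rank procedure} takes $R=R^\circ$ if the early points cut $[0,x_0]$ into pieces of length at most $\eps/2$, and takes $R=0$ otherwise.

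\begin{theorem}[Simultaneous control]\label{thm:all}
For every $m$, every $\Ww$, $\alpha\in(0,1/2]$ and $\eps\in(0,1/6)$, and all uniform-null p-values, the rounded-rank procedure satisfies
\[
\sup_{w\in\Ww}\FDR_w\le\alpha.
\]
In particular, it protects every position when $\Ww$ contains all arrays.
\end{theorem}

No shape condition is placed on the weights, and the procedure is deterministic. The next result shows that the guarantee has no first-order cost.

\begin{theorem}[Power under simultaneous control]\label{thm:all-power}
Fix $\alpha\in(0,1/2]$ and a two-groups model in which $f$ is continuous on $(0,1]$ and $f(t)\ge\log(1/t)$ for all small $t$. Let $m\to\infty$ with $\eps=(\log m)^{-1/2}$. If $0<\rho<F(\alpha)$ and
\[
\limsup_{m\to\infty}\ \max_{r\le\rho m}\ \sup_{w\in\Ww}T_w(r)<1,
\]
then the rounded-rank procedure satisfies $R/m\ge\rho-o_p(1)$. If $f$ is strictly decreasing and $\Ww$ contains all arrays, then $R\ge R^{\mathrm{SL}}-o_p(m)$.
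\end{theorem}

One-sided Gaussian shift alternatives satisfy these conditions. The cutoff $x_0$ is polylogarithmic in $m$, but its constant exceeds any realistic sample size. These two theorems therefore settle what is possible rather than supply a method for applications.

\begin{remark}[Growth of $f$ at zero]
Some growth condition is necessary. Suppose $f$ is bounded, and condition on the event that no non-null p-value lies below $C/m$. This event has probability bounded away from zero. Given it and the null labels, the p-values are uniform-null. Given the event, the smallest p-value is null with probability at least $1-e^{-\pi_0C}-o(1)$, which exceeds $\alpha$ for large $C$. So any procedure that protects the first position has $\liminf_m\PP(R=0)>0$.
\end{remark}

\subsection{Density-Compound p-values}
The averaging behind Theorem~\ref{thm:all} needs either many nulls or nulls that are individually diffuse. A single density-compound null can occupy a hole of width $1/m$, with no other null to disturb its rank.

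\begin{theorem}[Limits of simultaneous control]\label{thm:impossible}
Fix $\alpha\in(0,1)$. Let $F$ have a continuous positive density on $(0,1]$, and let $\PP_F$ denote i.i.d.\ sampling from $F$. Consider any sequence of procedures, possibly randomized, and any $\rho>0$.
\begin{enumerate}
\item[(a)] If $\sup_w\FDR_w\le\alpha$ for all independent density-compound p-values, then
\[
\limsup_{m\to\infty}\PP_F(R\ge\rho m)\le\alpha.
\]
\item[(b)] If $\sup_w\FDR_w\le\bar\pi_0\alpha$ for all uniform-null p-values, then $\PP_F(R\ge\rho m)\to0$.
\end{enumerate}
\end{theorem}

The bound in (a) is the power of rejecting everything with probability $\alpha$. Compound validity thus has a cost that no choice of procedure removes. Part (b) shows that the level $\alpha$ in Theorem~\ref{thm:all} cannot be improved to $\bar\pi_0\alpha$.

\section{$\FDR_w$ for Boundary Weights}\label{sec:single}
Both obstructions in Theorem~\ref{thm:impossible} concern all arrays together. We now fix one array of the kind suggested by \citet{zbi}.

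\begin{definition}
We call $w$ an array of \emph{boundary weights} if
\begin{equation}\label{eq:W}
\text{(W1)}\quad w_j(r)\le w_{j+1}(r)\ \text{ for }1\le j<r,\qquad
\text{(W2)}\quad w_j(r+1)\le w_j(r)\ \text{ for }1\le j\le r.
\end{equation}
For $1\le\ell\le u$, define
\[
\kappa_{\ell,u}(k)=\max_{\ell\le r\le u}w_{r-k}(r)\quad(k\ge0),\qquad \mu(\ell,u)=\sum_{k\ge0}\kappa_{\ell,u}(k).
\]
The weights are \emph{regular} if $\lim_{\theta\downarrow0}\limsup_{\ell\to\infty}\mu(\ell,\lceil(1+\theta)\ell\rceil)=1$.
\end{definition}

Condition (W2) says that a new rejection does not raise the weight of an earlier one. Regularity says that the weights, viewed from the boundary, change slowly with the length of the list.

\begin{example}
Let $\Psi$ be a convex CDF on $[0,1]$ with $\Psi(0)=0$, possibly with an atom at $1$. Put $w_j(r)=\Psi(j/r)-\Psi((j-1)/r)$. Comparing chord slopes gives (W1), (W2) and $rw_{r-k}(r)\le uw_{u-k}(u)$ for $r\le u$. Thus $\mu(\ell,u)\le u/\ell$, and the weights are regular. This class contains the FDR, the boundary FDR, the power weights $\Psi(v)=v^\beta$ for $\beta\ge1$, and all their mixtures.
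\end{example}

\subsection{The Ladder Procedure}
Let $x_1\le\cdots\le x_{|x|}$ be the points $X_i\le m$. A \emph{rung} is a pair $1\le\ell\le u\le m$. For a given rung, write $\kappa=\kappa_{\ell,u}$ and $\mu=\mu(\ell,u)$, and define
\begin{equation}\label{eq:rung}
G_r(x)=\sum_{j=1}^r\kappa(r-j)\Big(\frac j\mu-x_j\Big),\qquad
M_n(x)=\max\Big\{\argmax_{0\le r\le n\wedge|x|}G_r(x)\Big\}.
\end{equation}
The \emph{output} of the rung is $M_u(x)$, and its \emph{reach} is
\[
H_{\ell,u}(x)=u-\max_{0\le n\le u}\{n-M_n(x)\}\le M_u(x).
\]
The reach is close to $u$ when $G_r$ sets new records at short intervals. A rung is calibrated only for lists of length at least $\ell$, so it must be unlocked by lower rungs.

Fix a \emph{start} $s\in[m]$. Call an integer $h\ge s$ \emph{closed} if $H_{\ell,u}(x)\le h$ for every rung with $s\le\ell\le h$. Let $h(x)\le m$ be the smallest closed integer. The \emph{ladder procedure} takes $R$ to be the largest output among the rungs with $s\le\ell\le h(x)$, provided this is at least $s$, and takes $R=0$ otherwise. It runs in polynomial time, and with $s=1$ it has no tuning parameter. The start plays the role of the order of a step-up-down test \citep{tld}.

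\begin{theorem}[Finite-sample control]\label{thm:ladder}
Let $w$ be boundary weights, $\alpha\in(0,1)$ and $s\in[m]$. The ladder procedure satisfies the following bounds.
\begin{enumerate}
\item[(a)] $\FDR_w\le\bar\pi_0\alpha$ for uniform-null p-values.
\item[(b)] $\FDR_w\le\alpha$ for $P_i=(U_i/E_i)\wedge1$, where $U_1,\ldots,U_m$ are uniform-null and independent of nonnegative $E_1,\ldots,E_m$ with $\sum_{i\in\Nn_0}\EE[E_i]\le m$.
\item[(c)] $\FDR_w\le\alpha/(1-\gamma)$ for independent density-compound p-values with $\gamma<1$.
\end{enumerate}
\end{theorem}

For the boundary FDR and $s=1$, the ladder is SL. Parts (b) and (c) then reduce to bounds in Theorems~3.1 and~3.4 of \citet{zbi}, whose arguments for passing to compound p-values we adapt. Related inflation factors for the FDR appear in \citet{ddr} and \citet{bs}.

\subsection{Oracle Power}
Write $p(s)=2\sum_{j\ge1}\exp\{-(j\vee s)^{1/3}/4\}$, which tends to zero as $s\to\infty$.

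\begin{theorem}[Matching power bounds]\label{thm:oracle}
Let $w$ be regular boundary weights and $\eps\in(0,1)$. There is $s_\eps$, depending only on $w$ and $\eps$, such that the following hold for all $m$, $\alpha\in(0,1)$, $n\in[m]$ and integers $s\ge s_\eps$, in every two-groups model.
\begin{enumerate}
\item[(a)] Suppose $T_w(n)\le1-\eps$ and $(1-\eps)n\ge s$. The ladder with start $s$ satisfies
\[
\PP\{R\ge(1-\eps)n\}\ge1-p(s).
\]
For the ladder with start $1$, this probability is at least $\PP\{P_{(s)}\le\alpha/(2m)\}-p(s)$.
\item[(b)] Suppose $T_w(n)\ge1+\eps$ and $n\ge s$. Every procedure with $\FDR_w\le\pi_0\alpha$ in this model satisfies
\[
\PP\{R\ge(1+\eps)n\}\le(1+\eps/2)^{-1}+p(s).
\]
\end{enumerate}
\end{theorem}

With a slowly diverging start, the ladder therefore reaches the oracle count, up to arbitrarily small relative changes in the level and the count. No procedure with the same bound can exceed that count by a fixed fraction with probability tending to one. Both statements are uniform in $F$, so they include sparse models and require no smoothness.

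\subsection{Uniformly Most Powerful Procedures}
SL is not monotone in all of its inputs, and \citet{mix} argue that such monotonicity is unsuitable for boundary criteria. A weaker property is enough for an optimality theory. Call a procedure \emph{self-monotone} if every p-value at or below its threshold $P_{(R)}$, $R\ge1$, remains at or below the threshold of a nonempty list when that p-value alone is lowered. Let $\Cc_w$ be the class of self-monotone Borel functions $R$ of the order statistics that have $\FDR_w\le\bar\pi_0\alpha$ for all uniform-null p-values.

\begin{theorem}[A most powerful procedure]\label{thm:ump}
Let $\alpha\in(0,1)$ and let $w$ satisfy (W2). There is $R_w^*\in\Cc_w$ such that $R_w^*\ge R$ at every input, for every $R\in\Cc_w$. For boundary weights, $\Cc_w$ contains the ladder with start $1$. At every input without ties, $R_w^*$ equals SL if $w_j(r)=\ind\{j=r\}$, and equals BH if $w_j(r)=1/r$.
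\end{theorem}

Thus BH and SL are the endpoints of one canonical family. The existence statement parallels the description of step-up procedures as largest self-consistent sets \citep{br}. It is compatible with the improvement of SL by \citet{mix}, whose guarantee is $\alpha$ rather than $\bar\pi_0\alpha$.

\section{Discussion and Future Work}
For independent p-values, the results separate two goals. With uniform nulls, every position can be protected at no first-order cost in the models of Theorem~\ref{thm:all-power}. With density-compound nulls this is impossible, although any one array of boundary weights can be controlled up to the factor $1/(1-\gamma)$.

\paragraph{Practical simultaneous control.}
The constants in Section~\ref{sec:all} come from union bounds and from using a single early zone. A version that is useful at realistic $m$ would probably need to average at several scales. We report no numerical experiments for either procedure.

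\paragraph{Computing $R_w^*$.}
Theorem~\ref{thm:ump} identifies $R_w^*$ only at the two endpoints. Its power for other weights is bounded below through the ladder with start $1$, and this bound requires many very small p-values. We do not know whether $R_w^*$ reaches the oracle count for general weights when $f$ is bounded.

\paragraph{Dependence.}
All of our validity proofs use independence. The mechanism in Theorem~\ref{thm:all} asks mainly that the early null count remain diffuse given the middle p-values, which may hold under some forms of local dependence.

\appendix
\section{Proofs of Technical Results}\label{sec:proofs}

\subsection{Notation}
A \emph{configuration} is a finite multiset in $[0,\infty)$, listed in increasing order. The ladder is defined on configurations of any size by \eqref{eq:rung}. For a configuration $y$, let $y+t$ be $y$ with the point $t$ added, and let
\[
j(t)=j_y(t)=1+\#\{l:y_l<t\}.
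\]
A rule $R$ \emph{rejects} $t$ if $R(y+t)\ge j(t)$. Self-monotonicity means that, for every $y$, the rejected $t$ form an initial interval. The \emph{cost} of $R$ at $y$ is
\[
c_R(y)=\int w_{j(t)}\big(R(y+t)\big)\,dt,
\]
where the integral runs over the admissible values of $t$. Bounding such a contribution for each null separately is the approach of \citet{fl} and \citet{xsf}.

In the two-groups model, set $V_j=mF(P_{(j)})$ and $V_0=0$. The $V_j/m$ are uniform order statistics, and $X_{(j)}=q(V_j)$. Let $\Ee_s$ be the event that $|V_j-j|\le(j\vee s)^{2/3}$ for all $j\in[m]$.

\subsection{Technical Lemmas}
\begin{lemma}[Binomial estimates]\label{lem:binom}
\leavevmode
\begin{enumerate}
\item[(i)] If $B$ is binomial with mean at most $\nu$, then $\PP\{B\ge(1+\eps)\nu+a\}\le e^{-\eps a}$ for $\eps\in(0,1]$ and $a>0$.
\item[(ii)] A binomial mass function with variance $v>0$ is unimodal and at most $v^{-1/2}$.
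\item[(iii)] $\PP(|V_j-j|>\Delta)\le2\exp\{-\Delta^2/(2j+2\Delta)\}$ for $\Delta>0$. Hence $\PP(\Ee_s^c)\le p(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), use $\EE e^{\eps B}\le e^{\nu(\eps+\eps^2)}$. For (ii), the characteristic function has modulus at most $\exp(-2vt^2/\pi^2)$ on $[-\pi,\pi]$, so Fourier inversion gives the bound $\{\pi/(8v)\}^{1/2}$. For (iii), apply the Chernoff bounds to the binomial counts of the $V_i$ below $j+\Delta$ and below $j-\Delta$. Then take $\Delta=(j\vee s)^{2/3}$ and sum over $j$.
\end{proof}

The next lemma concerns one rung. Its part (iii) extends Lemma~2 of \citet{sxf}.

\begin{lemma}[Inserting a point]\label{lem:rung}
Fix boundary weights, a rung $(\ell,u)$ and a configuration $y$. Write $H=H_{\ell,u}$.
\begin{enumerate}
\item[(i)] For $n\le u$, if $M_n(y+t)<j(t)$, then $M_n(y+t)=M_n(y)$.
\item[(ii)] For $1\le n\le u$, if $j(t)\le M_{n-1}(y)$, then $M_n(y+t)\ge M_{n-1}(y)+1$.
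\item[(iii)] The points rejected by $M_u$ form an initial interval $I$, and
\[
\int_I\kappa\big(M_u(y+t)-j(t)\big)\,dt\le1.
\]
\item[(iv)] $H(y+t)\ge H(y)$ for all $t$, and strict inequality implies $t\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (W1), $\kappa$ is nonincreasing. Put $N(r)=\sum_{k<r}\kappa(k)\le\mu$ and $g_r(t)=G_r(y+t)$. Each $g_r$ is continuous, piecewise linear and nonincreasing. We have $g_r(t)\ge G_r(y)$ for $r\le|y|$, with equality if $r<j(t)$. Inserting a point at zero and then moving it to $t$ gives, for $j(t)\le r\le|y|+1$,
\begin{equation}\label{eq:insert}
g_r(t)=G_{r-1}(y)+\frac{N(r)}\mu-\int_0^t\kappa\big(r-j(v)\big)\,dv.
\end{equation}
The sum of the last two terms is nondecreasing in $r$.

(i) Let $k=M_n(y+t)<j(t)$. For $r\le n\wedge|y|$, we have $G_k(y)=g_k(t)\ge g_r(t)\ge G_r(y)$, and the first inequality is strict for $r>k$. So $k=M_n(y)$.

(ii) Let $k=M_{n-1}(y)$. For $j(t)\le r\le k$, \eqref{eq:insert} and $G_{r-1}(y)\le G_k(y)$ give $g_r(t)\le g_{k+1}(t)$. For $r<j(t)$, we have $g_r(t)=G_r(y)\le G_k(y)\le g_k(t)\le g_{k+1}(t)$.

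(iii) Suppose $r=M_u(y+t)\ge j(t)$ and $v<t$. For every $l<j(v)$,
\[
g_r(v)\ge g_r(t)\ge g_l(t)=G_l(y)=g_l(v).
\]
Since $r\ge j(v)$, the point $v$ is rejected. Now let $\Phi=\max_{r\le u\wedge|y|}G_r(y)$ and $\varphi(t)=\max_{r\le u\wedge(|y|+1)}g_r(t)$. Then $\varphi\ge\Phi$ everywhere, and \eqref{eq:insert} gives $\varphi(0)\le\Phi+1$. Except at finitely many points, $-\varphi'(t)$ equals $\kappa(M_u(y+t)-j(t))$ on $I$ and zero off $I$. Integration proves the bound.

(iv) Let $\Delta=u-H(y)$, fix $1\le n\le u$, and put $k=M_{n-1}(y)\ge n-1-\Delta$. If $j(t)\le k$, then (ii) gives $M_n(y+t)\ge n-\Delta$. Otherwise $j(t)\ge n-\Delta$, and by (i) either $M_n(y+t)\ge j(t)$ or $M_n(y+t)=M_n(y)$. In both cases $M_n(y+t)\ge n-\Delta$, so $H(y+t)\ge H(y)$. Strict inequality requires $M_n(y+t)\ne M_n(y)$ for some $n$. Then (i) gives $j(t)\le M_n(y+t)\le M_u(y+t)$.
\end{proof}

\begin{lemma}[Cost of the ladder]\label{lem:ladder}
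For boundary weights, the ladder has $c_R(y)\le1$ for every configuration $y$. Moreover, $R(x)\ge h(x)$ whenever $h(x)>s$ or $R(x)>0$. If $s=1$, the ladder is self-monotone.
\end{lemma}
\begin{proof}
If $h(x)>s$, then $h(x)-1$ is not closed. Some rung with $s\le\ell<h(x)$ therefore has reach, and hence output, at least $h(x)$. If $h(x)=s$ and $R(x)>0$, then $R(x)\ge s$ by definition. This proves the second claim.

Fix $y$, let $h_0=h(y)$, and call a rung \emph{available} if $s\le\ell\le h_0$. By Lemma~\ref{lem:rung}(iv), an integer that is closed for $y+t$ is closed for $y$. Thus $h(y+t)\ge h_0$ for every $t$.

We claim that every $t$ rejected by the ladder is rejected by an available rung. This is immediate if $h(y+t)=h_0$. If $h(y+t)>h_0$, some available rung has
\[
H_{\ell,u}(y+t)>h_0\ge H_{\ell,u}(y),
\]
and that rung rejects $t$ by Lemma~\ref{lem:rung}(iv).

The rejection intervals of the finitely many available rungs are nested. Choose a rung $(\ell,u)$ with the largest interval $I$. Let $t$ be rejected by the ladder, so that $t\in I$. Put $M=M_u(y+t)$ and $r=M\vee\ell\in[\ell,u]$. We have $R(y+t)\ge M$ and $R(y+t)\ge h(y+t)\ge\ell$. By (W2) and the monotonicity of $\kappa$,
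\[
w_{j(t)}\big(R(y+t)\big)\le w_{j(t)}(r)\le\kappa\big(r-j(t)\big)\le\kappa\big(M-j(t)\big).
\]
Lemma~\ref{lem:rung}(iii) now gives $c_R(y)\le1$. If $s=1$, then $R(y+t)\ge M_u(y+t)$ for all $t$, so the ladder rejects exactly the points of $I$.
\end{proof}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Proposition~\ref{prop:sl}]
Place the non-nulls at $X=j(1+1/n)$, $j\in[n]$. If some null has $X\le n+1$, then $X_{(n+1)}\le n+1$, so $R>0$. This happens with probability $1-\{1-\alpha(n+1)/m\}^{m-n}$. When $R>0$, optimality gives $X_{(R)}-X_{(R-1)}\le1$. The non-nulls are more than one unit from each other and from zero. So either $\sigma(R)$ is null, which has probability $\bar\pi_0\alpha$, or $R\ge2$ and $\sigma(R-1)$ is null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We may assume $x_0\le m$. Fix $w\in\Ww$ and condition throughout on the non-null p-values. Since $R\le K+n$, every rejected null is early or middle. We bound the two contributions to $\FDR_w$ separately.

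\emph{Step 1: early nulls.} Condition on the set of early nulls, of size $K_0$, and on all other p-values. This fixes $R^\circ$, and leaves the early nulls i.i.d.\ uniform on $[0,x_0]$. Fix one of them and a rank $j$. Given the remaining points, this null has rank $j$ only if it falls in one particular piece of the partition of $[0,x_0]$ that they induce. If also $R>0$, that piece has length at most $\eps$. Hence
\[
\PP(\sigma(j)\text{ is an early null},\ R>0\mid\cdot)\le K_0\eps/x_0.
\]
Average over $j$ with weights $w_j(R^\circ)$ and use $\EE K_0\le\alpha x_0$. The early nulls contribute at most $\alpha\eps$.

\emph{Step 2: middle nulls when $m_0\le m/(2|\Ss|L)$.} Fix a null $i$ and condition on the other p-values. Let $I_j$ be the set of $t\in(x_0,m]$ for which $X_i=t$ has rank $j$. The count $K$ is the same for all such $t$. Take any $t_0\in(x_0,m]$, and compute $z$ and $\hat d$ with $X_i=t_0$. Inserting one point changes ranks by at most one, so
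\[
I_j\subseteq[z_{j-K-1},z_{j-K+1}]\subseteq[z_{j-K_L-L},z_{j-K_L+1}],
\]
and thus $|I_j|\le L\hat d_j$. If $R^\circ=r$ for some $t_0$, then \eqref{eq:rounded} gives $\sum_jw_j(r)|I_j|\le L$. There are at most $|\Ss|$ such $r\ge1$, and $X_i$ has density $\alpha/m$. The middle nulls therefore contribute at most $m_0\alpha|\Ss|L/m\le\alpha/2$. With Step~1, this proves the theorem in this case.

\emph{Step 3: middle nulls when $m_0>m/(2|\Ss|L)$.} Let $n'$ be the number of nulls that are not middle. Let $\mathcal A$ be the event that $n'\ge m_0/4$ and
\begin{equation}\label{eq:scan}
\text{every interval }I\subseteq(x_0,m]\text{ contains at most }\alpha(1+\eps)|I|+\alpha\eps L\text{ nulls.}
\end{equation}
Apply Lemma~\ref{lem:binom}(i), with $a=\eps^{-1}\log\{m^2/(\alpha\eps)\}\ge2$, to the at most $m^2$ subintervals of $[0,m]$ with integer endpoints. Any $I$ lies in one of these of length at most $|I|+2$, and $a+2\alpha(1+\eps)\le2a\le\alpha\eps L$. So \eqref{eq:scan} fails with probability at most $\alpha\eps$. Each null is non-middle with probability at least $1/2$, and
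\[
m_0>x_0/(2|\Ss|L)\ge8/(\alpha\eps).
\]
Hoeffding's inequality gives $\PP(n'<m_0/4)\le e^{-m_0/8}\le\alpha\eps$. Thus $\PP(\mathcal A^c)\le2\alpha\eps$.

Condition on the set of middle nulls and their values, and suppose $\mathcal A$ holds. The sequence $z$ is now fixed. Let $\xi_i=1$ if $i\in[n]$ and $z_i$ is null, and $\xi_i=0$ otherwise. The count $K$ is a constant plus a $\mathrm{Bin}(n',p')$ variable, where
\[
p'=\frac{x_0}{x_0+m/\alpha-m}\in\Big[\frac{\alpha x_0}m,\frac12\Big].
\]
Its variance is at least $m_0\alpha x_0/(8m)\ge4L^2/\eps^2$. By Lemma~\ref{lem:binom}(ii), its mass function $b$ is unimodal with $\max b\le\eps/(2L)$.

Partition the nonnegative integers into blocks $B=\{iL,\ldots,iL+L-1\}$. On $\{K\in B\}$, the quantities $K_L$, $\hat d$ and $R^\circ$ are constant. Denote the last by $r_B$. The conditional contribution of the middle nulls is at most
\begin{equation}\label{eq:blocks}
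\sum_B\sum_jw_j(r_B)\sum_{k\in B}b(k)\,\xi_{j-k}.
\end{equation}
For $k\in B$, the points $z_{j-k}$ lie in $[z_{j-K_L-L},z_{j-K_L+1}]$, an interval of length $L\hat d_j$. By \eqref{eq:scan} and \eqref{eq:rounded},
\[
\sum_jw_j(r_B)\sum_{k\in B}\xi_{j-k}\le\alpha L\{(1+\eps)(1-6\eps)+\eps\}\le\alpha L(1-4\eps).
\]
The total variation of $b$ is at most $2\max b$, so
\[
\sum_BL\max_{k\in B}b(k)\le1+2L\max b\le1+\eps.
\]
Hence \eqref{eq:blocks} is at most $\alpha(1-3\eps)$. Adding $\PP(\mathcal A^c)$ and the bound from Step~1 gives $\FDR_w\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all-power}]
Here $L\asymp\log^2m$, and $x_0$ is at most a power of $\log m$. Divide $[0,x_0]$ into equal intervals of length between $\eps/8$ and $\eps/4$. For large $m$, each has expected count at least
\[
(\alpha\eps/8)f(\alpha x_0/m)\ge(\alpha/16)\sqrt{\log m}.
\]
The number of intervals is at most a power of $\log m$, so none is empty with probability tending to one. On that event $R=R^\circ$.

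The sequence $z$ consists of the order statistics of $X$, reindexed and clipped to $[x_0,m]$. Thus, for $j\le\rho m$,
\[
\hat d_j\le\big(X_{(i+L+1)}-X_{(i)}\big)/L\quad\text{for some }i\in[j-L,j-1],
\]
where $X_{(i)}=0$ for $i\le0$. For $i\ge0$, the difference $V_{i+L+1}-V_i$ has the law of $V_{L+1}$. Lemma~\ref{lem:binom}(iii) and $L/\log m\to\infty$ give
\[
\max_i(V_{i+L+1}-V_i)\le L\{1+o_p(1)\},\qquad\max_i|V_i-i|=o_p(m).
\]
Since $f\ge\pi_0$, the derivative $Q'=1/(f\circ Q)$ is bounded and uniformly continuous on $[0,1]$. It follows that $\hat d_j\le d_j+o_p(1)$, uniformly in $j\le\rho m$.

Let $r$ be the largest element of $\Ss$ not exceeding $\rho m$, so that $r/m\to\rho$. We have $(K_L+n)/m\to F(\alpha)>\rho$ in probability. Hence $r$ meets both conditions in \eqref{eq:rounded} with probability tending to one, which proves the first claim.

If $f$ is strictly decreasing, then $\alpha F(t)-t$ has a unique maximizer $t^*$. It satisfies $f(t^*)=1/\alpha$ and $t^*\le\alpha F(t^*)\le\alpha$. The Glivenko--Cantelli theorem gives $R^{\mathrm{SL}}/m\to F(t^*)$ in probability. For $\rho<F(t^*)$ and $r\le\rho m$, every array has $T_w(r)\le d_r\le Q'(\rho)/\alpha<1$. Apply the first claim and let $\rho\uparrow F(t^*)$.
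\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Fix $C\ge2$. Choose $0<a<b\le1$ such that $F(b)<\rho$ and $\max f\le2\min f$ on $[a,b]$. Call an even index $j\le\rho m$ \emph{wide} if $I_j=(P_{(j-1)},P_{(j+1)})$ lies in $[a,b]$ and has length at least $C/m$.

The middle third of $[a,b]$ contains order $m$ disjoint intervals of length $C/m$. Each is free of p-values with probability bounded away from zero, and these events are pairwise negatively correlated. By Chebyshev's inequality, one of them is empty with probability tending to one. Also with probability tending to one, both outer thirds contain at least two p-values and fewer than $\rho m$ p-values are at most $b$. Together these events imply that a wide index exists.

Let $J$ be the smallest wide index. It depends only on the odd order statistics. On $\{J=j\}$, condition on $\sigma$ and on all order statistics except the $j$th. Then $P_{\sigma(j)}$ has density proportional to $f$ on $I_j$, and this density is at most $2/|I_j|\le2m/C$. Define $w_i(r)=\ind\{i=j\wedge r\}$.

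For (a), take $C=2$. Declare $\sigma(j)$ to be the only null, and regard the other p-values as non-null point masses. The conditional law is then that of independent density-compound p-values. Under it, $\PP(R\ge j)\le\FDR_w\le\alpha$. Since $j\le\rho m$, averaging proves (a).

For (b), keep the same non-nulls and make the single null uniform on $[0,1]$. The assumed bound gives
\[
\int_{I_j}\PP(R\ge j\mid P_{\sigma(j)}=t)\,dt\le\alpha/m.
\]
Under the conditional law above, therefore, $\PP(R\ge j)\le2\alpha/C$. Average and let $C\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
Let $x$ be the configuration of points $X_l\le m$, and let $y^{(i)}$ be the same configuration with index $i$ omitted. Write $\psi(t;y)=w_{j_y(t)}(R(y+t))$. Lemma~\ref{lem:ladder} gives $\int_0^m\psi(t;y)\,dt\le1$ for every $y$. A null $i$ contributes $\EE[\ind\{X_i\le m\}\psi(X_i;y^{(i)})]$ to $\FDR_w$, since it is almost surely not tied in $[0,m]$.

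In (a), $X_i$ has density $\alpha/m$ given $y^{(i)}$, so the contribution is at most $\alpha/m$. In (b), condition on $E_1,\ldots,E_m$ and on $(U_l)_{l\ne i}$. Then $X_i$ has density at most $\alpha E_i/m$ on $[0,m]$, so the contribution is at most $\alpha\EE[E_i]/m$. Summing over the nulls proves both parts.

In (c), let $\lambda_i$ be the density of $X_i$, so that $\sum_{i\in\Nn_0}\lambda_i\le\alpha$. The event $\{P_i>\alpha\}$ is independent of $y^{(i)}$ and has probability at least $1-\gamma$. On it, $y^{(i)}=x$. Therefore
\[
(1-\gamma)\FDR_w\le\sum_{i\in\Nn_0}\EE\Big[\ind\{P_i>\alpha\}\int_0^m\psi(t;x)\lambda_i(t)\,dt\Big]\le\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We use two consequences of \eqref{eq:W}. By (W1), the last $k$ positions in a list of length $r$ carry weight at least $k/r$. By (W2), the $w(r)$-average of a nondecreasing sequence is nondecreasing in $r$. Below, ``large'' refers to a bound that depends only on $w$ and $\eps$, and $s_\eps\ge2$ is the largest such bound. We work on $\Ee_s$ and use Lemma~\ref{lem:binom}(iii).

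(a) With $k=\lceil\eps n/4\rceil$, we have $(k/n)d_{n-k+1}\le T_w(n)\le1$. So, for large $n$, the convex function $q$ is $(4/\eps)$-Lipschitz on $[0,(1-\eps/2)n]$. Also $q(n)/n\le T_w(n)\le1$, by Chebyshev's sum inequality.

By regularity, choose $\theta\in(0,\eps/4]$ such that $u=\lceil(1+\theta)h\rceil$ satisfies $\mu=\mu(h,u)\le1+\eps^2/8$ for all large $h$. Fix an integer $h\in[s,(1-\eps)n]$ and consider the rung $(h,u)$. For large $s$, we have $u+u^{2/3}\le(1-\eps/2)n$. Hence $X_{(u)}\le q(n)\le m$, and
\begin{equation}\label{eq:noise}
|x_j-q(j)|\le4u^{2/3}/\eps\qquad(j\le u).
\end{equation}
Let $\bar G_r$ be $G_r$ with each $x_j$ replaced by $q(j)$. With $N(r)=\sum_{k<r}\kappa(k)$,
\[
\bar G_r-\bar G_{r-1}=N(r)\Big(\frac1\mu-A_r\Big),\qquad A_r=\sum_{j\le r}\frac{\kappa(r-j)}{N(r)}\,d_j.
\]
The weights defining $A_r$ satisfy (W2), so $A_r$ is nondecreasing. Since $N(u)=\mu$ and $\kappa(k)\ge w_{u-k}(u)$,
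\[
\mu A_u\le T_w(u)+(\mu-1)\,4/\eps\le1-\eps/2.
\]
Concavity of $N$ gives $N(r)\ge\mu r/u$. Therefore $\bar G_r-\bar G_{r-1}\ge\eps r/(2u)$, and
\[
\bar G_{r'}-\bar G_r\ge\eps(r'-r)^2/(4u)\qquad(0\le r<r'\le u).
\]
By \eqref{eq:noise} and $\mu\le2$, we have $|G_r-\bar G_r|\le8u^{2/3}/\eps$. Thus $G_{r'}>G_r$ whenever $r'-r>8u^{5/6}/\eps$. For large $s$, it follows that
\[
H_{h,u}(x)\ge u-8u^{5/6}/\eps>h.
\]
So no integer in $[s,(1-\eps)n]$ is closed, whether the start is $s$ or $1$. For start $s$, Lemma~\ref{lem:ladder} gives $R\ge h(x)>(1-\eps)n$.

For start $1$, suppose also that $X_{(s)}\le1/2$. For $h<s$, the rung $(h,h+1)$ has $\mu\le2$, so each spacing up to rank $h+1$ is at most $1/\mu$. Its objective is then nondecreasing, and its reach is $h+1$. No $h<s$ is closed, and the same conclusion follows.

(b) Let $q'$ be the right derivative of $q$, and put $Z(r)=\sum_jw_j(r)q'(V_j)$. This is nondecreasing in $r$. Given the p-values, $\sigma(j)$ is null with probability $\pi_0/f(P_{(j)})=\pi_0\alpha q'(V_j)$ almost surely. So the error bound says that $\EE Z(R)\le1$.

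Let $r=\lceil(1+\eps)n\rceil\le2n$. We may assume $r\le m$. Put $\Delta=\lceil(2n)^{2/3}\rceil$, which is at most $\eps n/2$ for large $n$. On $\Ee_s$, we have $q'(V_j)\ge d_{j-\Delta}$ for $\Delta<j\le r$. If $d_n\ge8/\eps$, the positions from $n+\Delta$ to $r$ carry weight at least $\eps/4$, so $Z(r)\ge2$. Otherwise,
\[
Z(r)\ge Z(n+\Delta)\ge\sum_{k<n}w_{n+\Delta-k}(n+\Delta)\,d_{n-k}\ge T_w(n)-\frac8\eps\{\mu(n,n+\Delta)-1\}.
\]
By regularity, this is at least $1+\eps/2$ for large $n$. In both cases $(1+\eps/2)\PP(R\ge r,\Ee_s)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ump}]
Here configurations lie in $[0,m/\alpha]$, and $y$ has $m-1$ points. A rule has $\FDR_w\le\bar\pi_0\alpha$ for all uniform-null p-values if and only if $c_R(y)\le1$ for all $y$. Sufficiency follows by conditioning on the other p-values. For necessity, take one null and non-null point masses at $y$. The claim about the ladder now follows from Lemma~\ref{lem:ladder}, since ignoring points above $m$ preserves both the cost bound and self-monotonicity.

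\emph{Existence.} Let $R^*(x)$ be the largest $r$ such that $x$ lies in the closure of $\bigcup_{R\in\Cc_w}\{R\ge r\}$. This function is upper semicontinuous, hence Borel, and it dominates every member of $\Cc_w$. Whenever $x^n\to x$ and $R_n\in\Cc_w$, we have $\limsup_nR_n(x^n)\le R^*(x)$.

Suppose $R^*$ rejects $t$ at $y$, and let $j=j_y(t)$. Choose $x^n\to y+t$ and $R_n\in\Cc_w$ with $R_n(x^n)\ge j$. Let $t_n$ be the $j$th point of $x^n$, and let $y^n$ consist of the others. Then $t_n\to t$, $y^n\to y$, and $R_n$ rejects $t_n$ at $y^n$. Fix $v<t$. For large $n$, self-monotonicity gives
\[
j_y(v)\le j_{y^n}(v)\le R_n(y^n+v)\le R^*(y+v).
\]
So $R^*$ rejects $v$, and is self-monotone. If $v\notin y$, the first inequality is eventually an equality. By (W2) and Fatou's lemma,
\[
\int_0^tw_{j_y(v)}\big(R^*(y+v)\big)\,dv\le\liminf_nc_{R_n}(y^n)\le1.
\]
Taking the supremum over rejected $t$ gives $c_{R^*}(y)\le1$. Hence $R^*\in\Cc_w$.

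\emph{The endpoints.} Let $R_0$ be BH, $R_0(x)=\max\{r:x_r\le r\}$ with $\max\varnothing=0$, or SL, with the corresponding weights. Both rules are defined for configurations of any size. They are self-monotone, have cost at most one, and satisfy the following two properties.
\begin{enumerate}
\item[(1)] $R_0(y+t)>R_0(y)$ if $t$ is rejected, and $R_0(y+t)=R_0(y)$ otherwise.
\item[(2)] If $t\notin y$ is not rejected, then $t>0$, no point sufficiently close to $t$ is rejected, and $\int_0^tw_{j(v)}(R_0(y+v))\,dv=1$.
\end{enumerate}
For BH, the rejected points are $[0,r_0]$ with $r_0=R_0(y+0)>R_0(y)$, and $R_0(y+t)=r_0$ on this interval. These facts give both properties. For SL, (1) follows from Lemma~\ref{lem:rung}(i) and (ii) for the rung $(1,m)$. In the notation of that lemma, a non-rejected $t$ has $\varphi(t)=\Phi=\varphi(0)-1$, which gives the integral in (2). Moreover, non-rejection is a strict inequality between continuous functions of $t$, and $j$ is locally constant off $y$.

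Thus $R_0\in\Cc_w$ and $R^*\ge R_0$. Suppose that $R^*(x)>R_0(x)$ for some $x$ without ties. Among all such $x$, choose one that first maximizes $k=R_0(x)$ and then maximizes $r=R^*(x)$. Let $y$ be $x$ without $x_r$. The rule $R_0$ does not reject $x_r$, so $R_0(y)=k$. The rule $R^*$ rejects every $t\le x_r$.

If $t\notin y$ is rejected by $R_0$, then $R_0(y+t)>k$. The maximality of $k$ forces $R^*(y+t)=R_0(y+t)$. By (2), these $t$ contribute exactly $1$ to $c_{R^*}(y)$.

If $t$ is slightly below $x_r$, then $R_0$ does not reject it, so $R_0(y+t)=k$. On the other hand, $R^*(y+t)\ge j(t)=r$. The maximality of $r$ forces $R^*(y+t)=r$. These $t$ form an interval of positive length on which the weight is $w_r(r)>0$. Hence $c_{R^*}(y)>1$, a contradiction.
\end{proof}

\end{document}
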